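# A near-linear-time approximation scheme for image denoising with nonconvex TV$^q$ and related filter-bank priors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the global minimization of $\Theta+\alpha\Psi$ over images with $n$ pixels on a cubic grid of fixed dimension $d\ge2$. The prior $\Psi$ applies the bridge function $|\cdot|^q$, $0<q<1$, to a fixed bank of filters whose common kernel consists of the constant patches. The fidelity $\Theta$ is local, and its Hessian has fixed positive upper and lower bounds. For every fixed $\varepsilon>0$ there is a deterministic algorithm which finds an image $\hat u$ with $\Theta(\hat u)+\alpha\Psi(\hat u)\le\min\{\Theta+(1+\varepsilon)\alpha\Psi\}$ in $O(n\log^2n)$ arithmetic operations. It is initialized by two convex problems, which have explicit solutions in the case of denoising. The constant is independent of the data and of $\alpha$, but it is very large, and for general filter banks it is obtained by compactness. We also show that planar anisotropic TV$^q$ denoising is NP-hard at inverse polynomial accuracy.

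**Keywords** Concave priors · Global minimization · Approximation scheme · Image restoration · Homogenization

## 1 Introduction

Concave priors are used in image restoration because their minimizers combine flat regions with sharp edges [15, 24]. Hintermüller and Wu [16] consider a general class of such models and solve a Huber relaxation by a superlinearly convergent Newton scheme. Their imaging example applies the $\ell^{1/2}$ prior to 24 cosine filters, and its restoration is better than that of the convex model in [22]. Since the scheme delivers only a stationary point, they examine the quality of computed solutions experimentally, by varying the initial guess in a benchmark problem. This leaves open how close an efficient method can come to the *global* minimum.

Graduated nonconvexity [24], interior point methods [5] and difference-of-convex methods [23] do not answer this question. With an arbitrary measurement matrix, global minimization is strongly NP-hard [10], even approximately [12]. On the positive side, graph cuts treat convex pairwise priors exactly [17, 19], and dynamic programming treats certain nonconvex priors on trees [21]. For metric pairwise priors with finitely many gray levels, expansion moves lose at most twice the ratio of the largest to the smallest nonzero jump cost [7]. Linear programming loses a constant factor for hierarchical tree metrics and logarithmic factors in general [20]. We know of no published approximation scheme for TV$^q$ denoising in two or more dimensions, or for bridge priors on overlapping filters.

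Here we obtain such a scheme. Assume that the filters annihilate exactly the constant patches, and that the fidelity is local and uniformly well conditioned. For each fixed $\varepsilon>0$, after a convex initialization, $O(n\log^2n)$ operations produce an image $\hat u$ such that

$$\Theta(\hat u)+\alpha\Psi(\hat u)\le\Theta(u)+(1+\varepsilon)\alpha\Psi(u)\qquad\text{for every image }u. \tag{1.1}$$

This covers isotropic and anisotropic TV$^q$ denoising and the unsmoothed cosine model of [16] with positive weights. The error in (1.1) is a fraction of the prior alone, so the residual noise energy does not enter it. The result concerns complexity: the dependence on $\varepsilon$ is far too large for practical use.

Cutting the image into blocks of fixed size, as in the shifting technique [3, 18], does not give (1.1). The cuts cross a fixed fraction of all pixels, whereas the edges of a cartoon image occupy a vanishing fraction. Corrections of height $a$ interact over distances of order $\alpha a^{q-2}$, and many heights occur at once.

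We resolve this in two steps. First, we expand the gray values in a large base and show that the digits can be optimized independently. This uses the separation of scales familiar from snowflake embeddings [2] and randomly shifted hierarchies [4]. Second, we show that a bounded list of patterns suffices for one digit on a block of any size. The proof uses the blow-up method [13] and the periodic interfaces of lattice homogenization [8, 9].

Section 2 states the model. Section 3 develops the scheme and proves (1.1). Section 4 specializes to denoising, and Sect. 5 contains the hardness result.

## 2 Variational model with bridge priors

Let $d\ge2$, $N\ge2$, $\Omega=\{0,\dots,N-1\}^d$ and $n=N^d$. For $\alpha>0$ we consider

$$\min_{u\in\mathbb R^\Omega}f(u)=\Theta(u)+\alpha\Psi(u). \tag{2.1}$$

Fix $q\in(0,1)$, an integer $b\ge1$, and a stencil $B\subset\{-b,\dots,b\}^d$ containing $0,e_1,\dots,e_d$. A *box* is a product of integer intervals. An image $u$ on a box $D$ is extended to $\mathbb Z^d$ by taking the value at the nearest point of $D$. Its *patch* at $x$ is $u[x]=(u(x+\xi))_{\xi\in B}$. We set

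$$\Psi_D(u)=\sum_{x\in D}W(u[x]),\qquad W(\zeta)=\sum_l\alpha_l|G_l\zeta|^q,\qquad\Psi=\Psi_\Omega .$$

Here the $G_l$ are finitely many linear maps from $\mathbb R^B$ to Euclidean spaces, and $\alpha_l>0$.

An *operation* is a real arithmetic operation, a comparison, an integer part or a power. A *local sum* is a function $\sum_{x\in\Omega}\phi_x(u)$ in which $\phi_x$ depends only on the values within sup-distance $b$ of $x$ and can be evaluated in $O(1)$ operations. We make the following hypotheses:

1. (kernel) The common kernel of the $G_l$ consists of the constant patches.
2. (locality) $\Theta$ is a local sum.
3. (conditioning) $\Theta$ is $C^2$, and $\kappa^{-1}I\preceq\nabla^2\Theta\preceq\kappa I$ everywhere.

**Example 2.1** (Admissible models)

- *TV$^q$.* Take $B=\{0,e_1,\dots,e_d\}$. The $d$ forward differences give the anisotropic prior. Combining them into one vector-valued map gives the isotropic prior.
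- *$\ell^q$-DCT5* [16, Sect. 4.2]. Take for $B$ a $5\times5$ square. The 24 nonconstant cosine filters span the patches of mean zero.
- *Fidelities.* Denoising has $\Theta(u)=\frac12\|u-z\|^2$. Deblurring with an $H^1$ term, as in [15], has $\Theta(u)=\frac12\|k*u-z\|^2+\frac\mu2\|\nabla u\|^2$. It is admissible for fixed $\mu>0$ and a fixed finite kernel with nonzero sum, because $\|u\|\le C(\|k*u\|+\|\nabla u\|)$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,q,b,W,\kappa$. Write $\operatorname{osc}$ for maximum minus minimum. Concavity and the kernel hypothesis give

$$W(t\zeta)=|t|^qW(\zeta),\qquad W(\zeta+\zeta')\le W(\zeta)+W(\zeta'),\qquad c(\operatorname{osc}\zeta)^q\le W(\zeta)\le C(\operatorname{osc}\zeta)^q. \tag{2.2}$$

Summation along a lattice path and Hölder's inequality give, respectively,

$$(\operatorname{osc}u)^q\le C\Psi(u),\qquad\Psi(u)\le Cn^{1-q/2}\|u\|^q. \tag{2.3}$$

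### 2.1 The comparison image

The scheme takes two inputs: a minimizer $u^c$ of $\Theta$ among constant images, and an image $u^0$ with

$$\|\nabla\Theta(u^0)\|\le\alpha^{1/(2-q)}\sqrt n. \tag{2.4}$$

Both come from strongly convex problems. For denoising, $u^c$ is the mean of $z$ and we take $u^0=z$.

Dividing $u$ by $\alpha^{1/(2-q)}$ and $f$ by $\alpha^{2/(2-q)}$ preserves the hypotheses. We therefore assume $\alpha=1$ in the proofs. Put $f_\tau=\Theta+(1+\tau)\Psi$, fix $\varepsilon\in(0,1]$, and let $v$ be a global minimizer of the continuous coercive function $f_\varepsilon$. Then (1.1) reads $f(\hat u)\le f_\varepsilon(v)$.

**Lemma 2.2** *The following hold.*

(a) *$\Theta(v+y)\le\Theta(v)+\kappa t\|y\|^2+2t^{q-1}\Psi(y)$ for all images $y$ and all $t\ge1$.*

(b) *$\|u-v\|^2\le4\kappa(\Theta(u)-\Theta(v))+16\kappa(\Psi(u)+\Psi(v))$ for all $u$.*

(c) *If $v$ is not constant, then $\Psi(v)\ge c/n$.*

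(d) *There is a constant $C_1$ such that $\|u-v\|\le C_1\sqrt n$ whenever $\tau\in[0,1]$ and $f_\tau(u)\le f_\tau(u^0)$. Moreover, $f_\tau(u^0)-f_\tau(v)\le Cn$.*

*Proof* (a) Minimality gives

$$0\le f_\varepsilon(v-ty)-f_\varepsilon(v)\le-t\langle\nabla\Theta(v),y\rangle+\tfrac\kappa2t^2\|y\|^2+2t^q\Psi(y).$$

Insert the resulting bound on $\langle\nabla\Theta(v),y\rangle$ into Taylor's formula.

(b) Comparison with the midpoint gives

$$\Theta(v)\le f_\varepsilon\big(\tfrac{u+v}2\big)\le\tfrac12(\Theta(u)+\Theta(v))-\tfrac1{8\kappa}\|u-v\|^2+2(\Psi(u)+\Psi(v)).$$

(c) This is a lower bound in the spirit of [11]. For $y=v-v(0)$ we have $\Psi(v-y)=0$ and $\Psi(v+y)=2^q\Psi(v)$. Adding the inequalities $f_\varepsilon(v\pm y)\ge f_\varepsilon(v)$ and using (2.3) yields

$$(2-2^q)\Psi(v)\le\kappa\|y\|^2\le Cn\Psi(v)^{2/q}.$$

Hence $\Psi(v)\ge cn^{-q/(2-q)}\ge c/n$.

(d) With $r=\|u-u^0\|$,

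$$\tfrac1{2\kappa}r^2-\sqrt n\,r\le\Theta(u)-\Theta(u^0)\le2\Psi(u-u^0)\le Cn^{1-q/2}r^q.$$

Thus $r\le C\sqrt n$. The same applies to $v$, with $\tau=\varepsilon$. Finally, $f_\tau(u^0)-f_\tau(v)\le\sqrt n\|v-u^0\|+2\Psi(v-u^0)\le Cn$. □

## 3 The approximation scheme

### 3.1 Digit expansion

Fix an integer $M\ge2$ and put $K=2^M$. The constants in this subsection do not depend on $M$. Each *offset* $j\in\{0,\dots,M-1\}$ defines levels $a_k=2^jK^k$, $k\in\mathbb Z$. Given thresholds $\theta_k\in[0,\frac12]$, let

$$T_kt=a_k\operatorname{sgn}(t)\big\lfloor|t|/a_k+\theta_k\big\rfloor .$$

This map is nondecreasing and vanishes for $|t|<a_k/2$. It satisfies $|T_kt-t|\le a_k$ and $|T_kt|\le2|t|$. If $\theta_k$ is uniformly distributed, then $T_kt\ne T_kt'$ has probability at most $2|t-t'|/a_k$.

For an image $u$ write $J_x(u)=\operatorname{osc}u[x]$. We choose the thresholds, depending on $u$, so that for every $k$

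$$\#\{x:J_x(u)<a_k,\ (T_ku)[x]\text{ is not constant}\}\le2\sum_{x:\,J_x(u)<a_k}J_x(u)/a_k. \tag{3.1}$$

The left side is a step function of $\theta_k$ with $O(n)$ jumps, and its mean is at most the right side. To find $\theta_k$, split the interval at the median jump, keep the part with the smaller mean, and repeat. With linear-time selection [6] this takes $O(n)$ operations.

The *digits* of $u$ are the images $u_k=T_ku-T_{k+1}u$. They satisfy $u=\sum_ku_k$ and

$$u_k(x)\in a_k\mathbb Z,\qquad|u_k(x)|\le\min(4|u(x)|,\,2a_{k+1}),\qquad u_k(x)=0\ \text{ if }a_k>2|u(x)|. \tag{3.2}$$

We control the interaction between levels by the penalties

$$P_k(y)=\sum_{x\in\Omega}\Big(a_k^{1/2}|y(x)|^{3/2}+a_{k+1}^{-1}|y(x)|^3\Big).$$

**Lemma 3.1** *Let $u,w$ be images and $\mathcal E=\|w\|^2+\Psi(u)+\Psi(u+w)$. There is an offset for which the digits of $u$ and $w$, each formed with any thresholds satisfying (3.1) for that image, obey*

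$$\sum_k\Psi(u_k)\le C\mathcal E,\qquad\sum_k\Psi(u_k+w_k)\le\Psi(u+w)+\frac{C\mathcal E}M,\qquad\sum_kP_k(w_k)\le\frac{C\mathcal E}M .$$

*Proof* Let $\beta=\min(q,1-q)$. Put $\omega(t)=\sum_k\min(t/a_k,a_k/t)^\beta$ for $t>0$, and $\omega(0)=0$. As the offset varies, each power of two occurs exactly once as a level. So the mean of $\omega(t)$ over the offsets is at most $C/M$. By (2.2) and $\Psi(w)\le\mathcal E$, some offset satisfies

$$\sum_x\Big(J_x(u)^q\omega(J_x(u))+J_x(w)^q\omega(J_x(w))+w(x)^2\omega(|w(x)|)\Big)\le\frac{C\mathcal E}M. \tag{3.3}$$

Let $\chi_{k,x}(u)$ be the indicator of $a_k\le J_x(u)<a_{k+1}$, and set

$$r_{k,x}=(T_ku)[x]-\mathbf 1_{\{a_k\le J_x(u)\}}u[x].$$

Then $u_k[x]-\chi_{k,x}(u)u[x]=r_{k,x}-r_{k+1,x}$ and $\operatorname{osc}r_{k,x}\le3a_k$. When $a_k>J_x(u)$, the patch $r_{k,x}$ is constant unless $x$ is counted in (3.1). Abbreviating $J_x=J_x(u)$, we obtain

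$$\sum_{x,k}W\big(u_k[x]-\chi_{k,x}(u)u[x]\big)\le C\sum_x\Big(\sum_{a_k\le J_x}a_k^q+\sum_{a_k>J_x}J_xa_k^{q-1}\Big)\le\frac{C\mathcal E}M. \tag{3.4}$$

The same estimate holds for $w$. The first assertion follows by subadditivity.

For the second, (3.4) reduces the task to estimating

$$\sum_kW\big(\chi_{k,x}(u)u[x]+\chi_{k,x}(w)w[x]\big).$$

This sum equals $W((u+w)[x])$ unless both oscillations are positive and separated by a level $a$. In that case denote them by $J'<a\le J$. The sum is then

$$W(u[x])+W(w[x])\le W((u+w)[x])+C(J')^q,$$

and $(J')^q\le a^q\le J^q\omega(J)$. Now apply (3.3).

For the third assertion, let $t=|w(x)|$. By (3.2), the site $x$ contributes at most

$$C\sum_{a_k\le2t}a_k^{1/2}t^{3/2}+C\sum_k\min(t^3/a_{k+1},\,a_{k+1}^2)\le Ct^2\omega(t),$$

since $\beta\le\frac12$. Apply (3.3) again. □

The next lemma separates the fidelity for arbitrary increments.

**Lemma 3.2** *There is a constant $C_0$ such that, for every $u$ and every finite family of images $y_k$,*

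$$\Big|\Theta\Big(u+\sum_ky_k\Big)-\Theta(u)-\sum_k\big(\Theta(u+y_k)-\Theta(u)\big)\Big|\le C_0\sum_kP_k(y_k).$$

*Proof* The entries of $\nabla^2\Theta$ are bounded by $\kappa$ and vanish for sites more than $2b$ apart. Adding the increments one at a time, we bound the left side by

$$\kappa\sum_{l<k}\ \sum_{|x-x'|_\infty\le2b}|y_k(x)|\,|y_l(x')|.$$

Use $st\le a^{1/2}s^{3/2}+t^3/a$ with $a=(a_ka_{l+1})^{1/2}$. Here $a^{1/2}=a_k^{1/2}K^{-(k-l-1)/4}$ and $a^{-1}=a_{k+1}^{-1}K^{-(k-l-1)/2}$. Summing the geometric series completes the proof. □

### 3.2 Templates for a single digit

Fix a finite set $S\subset\mathbb Z$. A *labeling* is an image with values in $S$, and $\#(p\ne p')$ counts the sites where two labelings differ. In this subsection and the next, constants may also depend on $S$.

**Lemma 3.3** *Let $\delta\in(0,1)$. There is a constant $A$, depending also on $\delta$, with the following property. For every $L\in\mathbb N$ and every box $D$ with side lengths in $[L,3L]$, a list of at most $A$ labelings can be generated in $A|D|$ operations such that, for each $p\in S^D$, some member $\tau$ satisfies*

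$$\Psi_D(\tau)\le(1+\delta)\Psi_D(p),\qquad\#(\tau\ne p)\le\delta L\,\Psi_D(p). \tag{3.5}$$

*Proof* On nonconstant patches in $S^B$, the function $W$ lies between two positive constants. Thus $\Psi_D(p)$ is comparable to the number of neighboring pairs with different labels.

Include all constant labelings in the list. If $\Psi_D(p)\ge3^dL^{d-1}/\delta$, any of them satisfies (3.5). By the relative isoperimetric inequality, $p$ differs from its most frequent label at no more than $C\Psi_D(p)^{d/(d-1)}$ sites. So that label satisfies (3.5) when $\Psi_D(p)\le\delta_1L^{d-1}$, for a suitable $\delta_1>0$.

Place the lowest corner of $D$ at the origin. A *template* is a map $(x,L)\mapsto\tau(x,L)\in S$ given by a finite expression in rational constants, arithmetic operations, integer parts and comparisons. There are countably many templates, and each costs a bounded number of operations per site.

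*Claim.* For all $\Lambda,\delta'>0$ there are $L_0$ and finitely many templates such that, whenever $L\ge L_0$ and $\Psi_D(p)\le\Lambda L^{d-1}$, one of them satisfies

$$\Psi_D(\tau)\le\Psi_D(p)+\delta'L^{d-1},\qquad\#(\tau\ne p)\le\delta'L^d. \tag{3.6}$$

The lemma follows by taking $\Lambda=3^d/\delta$ and $\delta'=\delta\delta_1$, and listing all labelings when $L<L_0$.

Suppose that the claim fails, and enumerate the templates. Then there are $L_j\to\infty$, boxes $D_j$ and labelings $p_j$ with $\Psi_{D_j}(p_j)\le\Lambda L_j^{d-1}$ for which none of the first $j$ templates satisfies (3.6). We construct one template that works along a subsequence. Constants may now depend on $\Lambda$.

*Step 1: compactness.* We use standard facts on BV functions [1, Chaps. 2 and 3]. Along a subsequence, $D_j/L_j$ converges to a rectangle $U$, and $p_j(\lfloor L_j\,\cdot\rfloor)$ converges in $L^1(U)$ to a BV function $g$ with values in $S$. We may also assume that

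$$L_j^{1-d}\sum_{x\in D_j}W(p_j[x])\,\delta_{x/L_j}\ \overset{*}{\rightharpoonup}\ \mu,\qquad L_j^{1-d}\Psi_{D_j}(p_j)\to\mu(\mathbb R^d).$$

Let $\sigma$ be the measure $\mathcal H^{d-1}$ restricted to the jump set of $g$ in the interior of $U$. It is comparable to $|Dg|$ and has mass at most $C$. Let $\vartheta$ be the density, with respect to $\sigma$, of the absolutely continuous part of $\mu$.

By the structure theorem for jump sets and Besicovitch's differentiation theorem, for $\sigma$-almost every $y$ there is a unit vector $\nu$ such that, as $r\to0$:

- $g(y+r\,\cdot)$ converges in $L^1_{\rm loc}$ to a *planar jump*, that is, a function which is constant on each side of $\nu^\perp$;
- $r^{1-d}\sigma(y+r\,\cdot)$ converges weakly-$*$ to surface measure on $\nu^\perp$;
- $r^{1-d}\mu(y+r\,\cdot)$ converges weakly-$*$ to $\vartheta(y)$ times that measure.

Fix a small $\eta>0$.

*Step 2: periodic interfaces.* Fix such a point $y$ and a small $\gamma>0$. Choose a rational orthonormal basis $\nu_1,\dots,\nu_d$ with $\nu_d$ sufficiently close to $\nu$. Let $Z$ be the centered half-open unit cube with these axes. Let $\pi_y$ be the planar jump with normal $\nu_d$ and the two values of $g$ at $y$.

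Take $r$ small, then $j$ large, and put $\ell=\lfloor rL_j\rfloor$. By Step 1, the labeling $p^*=p_j(\lfloor L_jy\rfloor+\cdot)$ satisfies

$$\sum_{x\in\ell Z}W(p^*[x])\le(\vartheta(y)+\gamma)\ell^{d-1},\qquad\#\{x\in\ell Z:p^*(x)\ne\pi_y(x)\}\le\gamma^2\ell^d.$$

Call the sites in the second set *exceptional*. By averaging, there is an integer $\ell'\in[(1-2\gamma)\ell,(1-\gamma)\ell]$ such that at most $C\gamma\ell^{d-1}$ exceptional sites lie within distance $3bd$ of $\partial(\ell'Z)$.

The cubes $t+\ell'Z$, with $t\in\ell'(\mathbb Z\nu_1+\dots+\mathbb Z\nu_{d-1})$, tile a slab. Define $\tau_y(x)=p^*(x-\lfloor t\rfloor)$ on the tile $t+\ell'Z$, and $\tau_y=\pi_y$ outside the slab. This uses only a fixed finite part of $p^*$, so $\tau_y$ is a template.

The patches contained in one tile cost at most $(\vartheta(y)+\gamma)\ell^{d-1}$ in total. Those disjoint from the slab are constant. A patch crossing a tile boundary is constant unless it contains a translated exceptional site or lies within distance $C$ of $\nu_d^\perp$. These patches cost at most $C\gamma\ell^{d-1}+C\ell^{d-2}$ per tile.

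Let $V$ be the volume of the unit ball in $\mathbb R^{d-1}$. For $\gamma$ small and $\ell$ large, we conclude that

$$\sum_{|x|\le R}W(\tau_y[x])\le(\vartheta(y)+\eta)VR^{d-1}+O(R^{d-2})\qquad(R\to\infty). \tag{3.7}$$

*Step 3: covering.* We may require $|\nu_d-\nu|\le c\eta^2$ in Step 2. Then all sufficiently small closed balls $\mathbb B(y,r)$ lie in the interior of $U$ and satisfy

$$|\{g\ne\pi_y(\cdot-y)\}\cap\mathbb B(y,r)|\le\eta^2r^d,\qquad\vartheta(y)Vr^{d-1}\le\mu(\mathbb B(y,r))+\eta r^{d-1},$$

$$\sigma(\mathbb B(y,r))\ge\tfrac12Vr^{d-1},\qquad\sigma\big(\mathbb B(y,r)\setminus\mathbb B(y,(1-4\eta)r)\big)\le C\eta r^{d-1}.$$

By the Vitali–Besicovitch theorem, finitely many disjoint such balls $\mathbb B(y_i,r_i)$ cover all but $\eta$ of the mass of $\sigma$. It follows that $\sum_ir_i^{d-1}\le C$, and that $\sigma$ has mass at most $C\eta$ outside the balls $\mathbb B(y_i,(1-4\eta)r_i)$.

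Take a small rational $h>0$. On each cube of the grid $h\mathbb Z^d$ contained in $U$, let $\bar g$ be a most frequent value of $g$. Extend $\bar g$ by nearest points. Then $\bar g\to g$ in $L^1(U)$ as $h\to0$.

If adjacent cubes receive different values, the relative isoperimetric inequality shows that their union has $\sigma$-mass at least $ch^{d-1}$. Hence, for small $h$, the jump faces of $\bar g$ within distance $h$ of $U$ and outside the balls $\mathbb B(y_i,(1-3\eta)r_i)$ have total area at most $C\eta$.

*Step 4: gluing.* Take $h$ small and rational points $y_i'$ close to $y_i$. Then $\|\bar g-g\|_{L^1(U)}\le\eta$, and the polyhedral set $\{\bar g\ne\pi_{y_i}(\cdot-y_i')\}$ has volume at most $3\eta^2r_i^d$ in $\mathbb B(y_i,r_i)$.

By averaging, there is $\rho_i\in((1-2\eta)r_i,(1-\eta)r_i)$ such that this set meets $\partial\mathbb B(y_i',\rho_i)$ in area at most $4\eta r_i^{d-1}$. The area is continuous in the radius, so we may take $\rho_i$ rational. Define the template

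$$\tau(x,L)=\begin{cases}\tau_{y_i}(x-\lfloor Ly_i'\rfloor),&|x/L-y_i'|<\rho_i\text{ for some }i,\\ \bar g(x/L),&\text{otherwise.}\end{cases}$$

Patches inside the balls are estimated by (3.7). After scaling by $L$, every other nonconstant patch lies within bounded distance of one of the following: a jump face from Step 3, one of the spherical sets just selected, or the intersection of a sphere with its interface plane. The first two kinds number at most $(C\eta+o(1))L^{d-1}$, and the third $O(L^{d-2})$. Therefore

$$\limsup_jL_j^{1-d}\Psi_{D_j}(\tau)\le\sum_i(\vartheta(y_i)+\eta)Vr_i^{d-1}+C\eta\le\mu(\mathbb R^d)+C\eta.$$

The slabs have bounded thickness, so also $\limsup_jL_j^{-d}\#(\tau\ne p_j)\le C\eta$. If $C\eta<\delta'$, then $\tau$ satisfies (3.6) for all large $j$ in the subsequence. This is a contradiction. □

### 3.3 Candidate families

We now assemble the lists into a family of labelings of $\Omega$ that can be searched quickly.

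**Lemma 3.4** *Let $\eta\in(0,1)$. For every $p^0\in S^\Omega$ and $\lambda>0$ there is a family $\mathcal C(p^0,\lambda)\subset S^\Omega$ with two properties.*

(a) *Any local sum can be minimized over it in $O(n)$ operations, with a constant independent of $p^0$ and $\lambda$.*

(b) *For each $p\in S^\Omega$ it contains $p'$ with*

$$\Psi(p')\le\Psi(p)+\eta E,\qquad\lambda\,\#(p'\ne p)\le\eta E,$$

*where $E=\Psi(p^0)+\Psi(p)+\lambda\,\#(p\ne p^0)$.*

*Proof* Let $m\ge4$ be an integer, $\ell=\lceil m\max(1/\lambda,b)\rceil$ and $L=m\ell$. If $\lambda\ge1/b$, then $L=m^2b$, and we use the list of all labelings on each box below. Otherwise $\lambda L\le2m^2$, and we use Lemma 3.3 with $\delta=m^{-3}$. In both cases the list for a box $D$ contains $\tau_D$ with

$$\Psi_D(\tau_D)\le(1+1/m)\Psi_D(p|_D),\qquad\lambda\,\#(\tau_D\ne p|_D)\le2\Psi_D(p|_D)/m. \tag{3.8}$$

If $N\le3L$, let $\mathcal C$ be the list for $\Omega$, formed with $\min(L,N)$ in place of $L$. This suffices for $m\ge2/\eta$.

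Assume $N>3L$. For a shift $i\in\{0,\dots,m-1\}$, cut $\Omega$ in every direction between the coordinates $t-1$ and $t$, for all $t\equiv i\ell\pmod L$ with $L\le t\le N-L$. The resulting boxes have sides in $[L,2L]$. The *depth* of a site in a box $D$ is its sup-distance from $\Omega\setminus D$.

For each $\tau$ in the list for $D$, choose an integer $s\in[b,\ell]$ minimizing the number of sites of depth in $(s,s+2b]$ at which $\tau\ne p^0$. This number is at most $C\,\#(\tau\ne p^0|_D)/\ell$. The associated *move* replaces $p^0$ by $\tau$ at the sites of $D$ of depth greater than $s$. Let $\mathcal C$ consist of all labelings obtained by choosing a shift and one move in each box.

Sites replaced in different boxes are more than $2b$ apart. The effects of the moves on a local sum therefore add, and the best move in $D$ is found in $O(|D|)$ operations. This proves (a).

For (b), let $Z_i$ be the set of sites of depth at most $2\ell$ under shift $i$. Each site belongs to at most $5d$ of these sets. So some shift satisfies

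$$\sum_{x\in Z_i}\Big(W(p^0[x])+W(p[x])+\lambda\mathbf 1_{\{p(x)\ne p^0(x)\}}\Big)\le CE/m. \tag{3.9}$$

Restriction to a box changes patches only at depth at most $b$. If such a restricted patch is nonconstant, then $W(p[x'])\ge c$ for some $x'\in Z_i$ within distance $b$. Hence

$$\sum_D\Psi_D(p|_D)\le\Psi(p)+CE/m. \tag{3.10}$$

Let $p'$ result from the moves $\tau_D$. By (3.8)–(3.10), $\lambda\,\#(p'\ne p)\le CE/m$.

A patch lying in the replaced part of $D$ contributes the corresponding term of $\Psi_D(\tau_D)$. Every other patch is based in $Z_i$. It agrees with the patch of $p^0$ unless it contains a changed site in one of the selected layers. Thus

$$\Psi(p')\le\sum_D\Psi_D(\tau_D)+\sum_{x\in Z_i}W(p^0[x])+\frac C\ell\sum_D\#(\tau_D\ne p^0|_D).$$

Since $1/\ell\le\lambda/m$, the estimates (3.8)–(3.10) bound the right side by $\Psi(p)+CE/m$. Choose $m\ge C/\eta$. □

### 3.4 A near-linear-time algorithm

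We apply Lemma 3.4 with $S=\{-4K,\dots,4K\}$ and $\eta=1/(MK^2)$. For each offset we use only the levels in

$$\mathcal I=\{k:\ a_{k+1}>(Mn^2)^{-1/q},\ a_k\le2C_1\sqrt n\}.$$

This is a nonempty interval of $O(\log n)$ integers.

**Algorithm 3.5** (Digit scheme)

Require: $\varepsilon\in(0,1]$, integers $M$ and $i_{\max}$, and the images $u^0,u^c$.

1. For $i=0,\dots,i_{\max}-1$, set $u:=u^i$ and perform Steps 2–4.
2. For each offset and each $k\in\mathcal I$, compute the digit $u_k$. Find a minimizer $y_k$ of
$$Q_k(y)=\Theta(u+y)-\Theta(u)+C_0P_k(y)+(1+\tfrac\varepsilon2)\Psi(u_k+y)$$
among the images $y=a_kp-u_k$ with $p\in\mathcal C(u_k/a_k,\,a_k^{2-q})$.
3. For each offset, form $u+\sum_{k\in\mathcal I}y_k$.
4. Let $u^{i+1}$ minimize $f_{\varepsilon/2}$ among $u$ and these $M$ images.
5. Return a minimizer $\hat u$ of $f$ among $u^c,u^0,\dots,u^{i_{\max}}$.

Each $Q_k$ is a local sum. For fixed $M$, one pass through Steps 2–4 therefore costs $O(n\log n)$ operations.

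**Theorem 3.6** (Global descent estimate) *Suppose that $v$ is not constant. Then, with $C$ independent of $M$ and $\varepsilon$,*

$$f_{\varepsilon/2}(u^{i+1})\le f_{\varepsilon/2}(v)+CM^{-(1-q)/2}\big(\|v-u^i\|^2+\Psi(u^i)+\Psi(v)\big).$$

*Proof* Write $u=u^i$ and $w=v-u$, and let $\mathcal E$ be the expression in parentheses. Take the offset from Lemma 3.1.

The iteration does not increase $f_{\varepsilon/2}$, so $\|w\|\le C_1\sqrt n$ by Lemma 2.2(d). Thus $w_k=0$ for $k$ above $\mathcal I$. For $k_0=\min\mathcal I$ we have $a_{k_0}\le(Mn^2)^{-1/q}$. Lemma 2.2(c) then gives

$$\Big\|w-\sum_{k\in\mathcal I}w_k\Big\|^2+\sum_{k\notin\mathcal I}\Psi(w_k)\le Cna_{k_0}^q\le\frac C{Mn}\le\frac{C\mathcal E}M. \tag{3.11}$$

Put $E_k=\Psi(u_k)+\Psi(u_k+w_k)+a_k^2\,\#(w_k\ne0)$. Lemma 3.1 and (3.2) show that $\sum_kE_k\le C\mathcal E$.

For $k\in\mathcal I$, apply Lemma 3.4(b) to $p=(u_k+w_k)/a_k\in S^\Omega$ and multiply by $a_k^q$. We obtain an increment $y_k'$, feasible in Step 2, with

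$$\Psi(u_k+y_k')\le\Psi(u_k+w_k)+E_k/M,\qquad a_{k+1}^2\,\#(y_k'\ne w_k)\le E_k/M. \tag{3.12}$$

Set $y_k'=0$ for $k\notin\mathcal I$, and let $u'=u+\sum_ky_k'$. Since $|y_k'|\le6a_{k+1}$, each site contributes at most $Ca_{k+1}^2$ to $P_k(y_k')$. Lemma 3.1, (3.11) and (3.12) imply

$$\sum_kP_k(y_k')\le\frac{C\mathcal E}M,\qquad\Psi(u')\le\sum_{k\in\mathbb Z}\Psi(u_k+y_k')\le\Psi(v)+\frac{C\mathcal E}M. \tag{3.13}$$

At each site, $\sum_{k\in\mathcal I}|y_k'-w_k|$ is at most 16 times the largest $a_{k+1}$ for which the summand is nonzero. So (3.11) and (3.12) give $\|u'-v\|^2\le C\mathcal E/M$. Also $\Psi(u'-v)\le C\mathcal E$ by (3.13). Lemma 2.2(a) with $t=\sqrt M$ yields

$$\Theta(u')\le\Theta(v)+CM^{-(1-q)/2}\mathcal E. \tag{3.14}$$

Now use Lemma 3.2 and subadditivity, then $Q_k(y_k)\le Q_k(y_k')$, and then Lemma 3.2 again:

$$\begin{aligned}f_{\varepsilon/2}(u^{i+1})&\le\Theta(u)+\sum_{k\in\mathcal I}Q_k(y_k)+(1+\tfrac\varepsilon2)\sum_{k\notin\mathcal I}\Psi(u_k)\\&\le\Theta(u')+2C_0\sum_kP_k(y_k')+(1+\tfrac\varepsilon2)\sum_{k\in\mathbb Z}\Psi(u_k+y_k').\end{aligned}$$

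The assertion follows from (3.13) and (3.14). □

**Theorem 3.7** (Global approximation) *Fix $d,q,b,W,\kappa$ and $\varepsilon\in(0,1]$. Suppose that hypotheses 1–3 hold and that $u^0,u^c$ are given as in Sect. 2.1. With $M=\lceil(C/\varepsilon)^{2/(1-q)}\rceil$ and $i_{\max}=\lceil C\log(n/\varepsilon)\rceil$, Algorithm 3.5 returns an image $\hat u$ with*

$$\Theta(\hat u)+\alpha\Psi(\hat u)\le\min_u\{\Theta(u)+(1+\varepsilon)\alpha\Psi(u)\}.$$

*It uses $O(n\log^2n)$ operations, with a constant independent of $\alpha$ and of the data.*

*Proof* If $v$ is constant, then $f(u^c)\le f_\varepsilon(v)$ and we are done. Otherwise put $X_i=f_{\varepsilon/2}(u^i)-f_{\varepsilon/2}(v)$. As long as $f(u^i)>f_\varepsilon(v)$, Lemma 2.2(c) gives

$$X_i=f(u^i)-f_\varepsilon(v)+\tfrac\varepsilon2\big(\Psi(u^i)+\Psi(v)\big)>\tfrac\varepsilon2\big(\Psi(u^i)+\Psi(v)\big)\ge\frac{c\varepsilon}n. \tag{3.15}$$

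Since $\Theta(u^i)-\Theta(v)\le X_i+2\Psi(v)$, Lemma 2.2(b) and (3.15) imply

$$\|v-u^i\|^2+\Psi(u^i)+\Psi(v)\le CX_i/\varepsilon.$$

By Theorem 3.6 and the choice of $M$, it follows that $X_{i+1}\le X_i/2$. Lemma 2.2(d) gives $X_0\le Cn$. Hence (3.15) cannot hold for all $i\le i_{\max}$, and some iterate satisfies $f(u^i)\le f_\varepsilon(v)$. Each pass costs $O(n\log n)$ operations. □

## 4 Application to image denoising

For $\Theta(u)=\frac12\|u-z\|^2$ the initialization costs $O(n)$ operations, and $\Theta\ge0$. Theorem 3.7 therefore has the following consequence.

**Corollary 4.1** *Fix $q\in(0,1)$, $\varepsilon>0$ and one of the priors in Example 2.1. There is a deterministic algorithm which, for all $z\in\mathbb R^\Omega$ and $\alpha>0$, uses $O(n\log^2n)$ operations and returns $\hat u$ such that*

$$f(\hat u)\le f(u^*)+\varepsilon\alpha\Psi(u^*)\le(1+\varepsilon)f(u^*)$$

*for every global minimizer $u^*$ of the denoising objective $f$.*

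If $z=u^\dagger+\xi$ for a true image $u^\dagger$ and noise $\xi$, then (1.1) also gives

$$\tfrac12\|\hat u-u^\dagger\|^2+\alpha\Psi(\hat u)\le\langle\xi,\hat u-u^\dagger\rangle+(1+\varepsilon)\alpha\Psi(u^\dagger).$$

Up to the factor $1+\varepsilon$, this is the basic inequality used to derive error bounds for exact global minimizers.

**Remark 4.2** (Explicit lists) For each $\varepsilon$, the algorithm contains a finite list of templates that is independent of $n$, $z$ and $\alpha$. The compactness proof gives no bound on its length and no way to compute it from $\varepsilon$.

For anisotropic TV$^q$, however, the list is explicit. Partition $D$ by a grid of mesh $\ell=\lfloor c\delta^2L\rfloor$ and list all labelings that are constant on its cells. If $\ell=0$, list all labelings.

To verify (3.5), choose one coordinate uniformly and independently in each grid interval on each axis. Give each cell the value of $p$ at the resulting sample point. Subadditivity along the segments joining adjacent samples gives $\mathbb E\Psi_D(\tau)\le\Psi_D(p)$. Joining each site to its sample by $d$ segments gives $\mathbb E\#(\tau\ne p)\le\ell\Psi_D(p)$. For $c\le\frac12$, some outcome therefore satisfies

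$$\Psi_D(\tau)+\frac2{\delta L}\#(\tau\ne p)\le(1+\delta)\Psi_D(p),$$

which implies (3.5).

**Remark 4.3** (Scope) The digit expansion needs both $q>0$ and $q<1$. We do not treat the logarithmic and fraction priors, or filter banks with a larger kernel. The compressed sensing, classification and control examples of [16] also lie outside hypotheses 1–3.

## 5 A hardness result

The running time in Corollary 4.1 cannot be replaced by a bit complexity polynomial in both the input size and $1/\varepsilon$, unless P = NP.

**Theorem 5.1** (Hardness) *Fix a rational $q\in(0,1)$, and consider anisotropic TV$^q$ denoising with $d=2$ and $\alpha=1$. There is $c_*>0$ such that finding $u$ with $f(u)\le(1+n^{-c_*})\min f$ is NP-hard, even for data with $O(\log n)$ bits per pixel.*

*Proof* We reduce from the independent set problem in planar graphs of maximum degree three [14]. We may assume that there are no isolated vertices.

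*Layout.* Draw the graph orthogonally in a grid of polynomial size [25]. Refine the grid by a factor eight and add a margin. Assign half of each edge path to each endpoint. This gives disjoint connected pixel sets $A_1,\dots,A_r$. Two of them are joined by one grid edge if the corresponding vertices are adjacent, and by none otherwise.

Attach to each $A_i$ a pixel $o_i$ that touches exactly one pixel of $A_i$ and no other selected pixel. Put $U_i=A_i\cup\{o_i\}$, and let $U_0$ contain the remaining pixels. Grid edges between different sets $U_i$ are called *links*.

*Two states per vertex.* Put

$$\rho_i=\frac{|A_i|}{|A_i|+1},\qquad j_i=\Big(\frac{2(1-q)}{\rho_i}\Big)^{1/(2-q)},\qquad t_i=\frac{2-q}{2(1-q)}\,j_i.$$

For $\varphi_i(j)=\frac{\rho_i}2(j-t_i)^2+j^q$ and $j>0$ we have

$$\varphi_i(j)-\varphi_i(0)=j\big(\tfrac{\rho_i}2j+j^{q-1}-\rho_it_i\big).$$

The bracket has a positive second derivative and attains its minimum, zero, at $j_i$. Hence $\varphi_i(j)-\varphi_i(0)\ge c\operatorname{dist}(j,\{0,j_i\})^2$ for $j\ge0$.

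Let $z^0=t_i$ on $A_i$ and $z^0=0$ elsewhere. Let $F$ be the denoising objective for $z^0$ with all links removed. Given $y$ on $U_i$, first clip it to $[0,t_i]$. Then replace its values on $A_i$ by its maximum over $U_i$, and its value at $o_i$ by its minimum. Neither operation increases the prior. Each moves values toward the data without passing them, so it gains at least half the squared distance moved.

If the remaining jump is $j$, adding the best constant on $U_i$ again gains half the squared distance moved, and leaves the energy $\varphi_i(j)$. On $U_0$ the energy is at least $\frac12\|y|_{U_0}\|^2$. So the minimizers of $F$ are images $y^s$, $s\in\{0,1\}^r$, with jump $s_ij_i$ in $U_i$, and

$$F(y)\ge\min F+c\min_s\|y-y^s\|^2. \tag{5.1}$$

Changing $s_i$ from 0 to 1 raises the common value on $A_i$ by $\Delta_i=j_i/(|A_i|+1)\ge c/n$.

*Weak coupling.* Let $J$ be a sufficiently large power of $n$, and let $O=iJ$ on $U_i$. Orient each link $e=(x,x')$ so that $J_e=O(x)-O(x')\in[J,nJ]$. Put $\nabla_ey=y(x)-y(x')$ and $\kappa_e=q(1-q)J_e^{q-2}$. Define $g$ by $\langle g,y\rangle=\sum_eqJ_e^{q-1}\nabla_ey$.

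We take the data $z=O+z^0+g+h$, where $h$ is supported on one pixel of each $A_i$ and is chosen below. For $\|y\|_\infty\le Cn$, Taylor expansion of the link terms gives

$$f(O+y)=\text{const}+F(y)+H(y)+O(n^4J^{q-3}),\qquad H(y)=-\tfrac12\sum_e\kappa_e(\nabla_ey)^2-\langle h,y\rangle.$$

As a function of $s$, the value $H(y^s)$ is affine apart from the terms $\kappa_e\Delta_i\Delta_{i'}s_is_{i'}$, one for each edge of the graph. Let $2\gamma$ be the smallest of these coefficients, so that $\gamma\ge cn^{-4}J^{q-2}$. Choose $h$ so that each $s_i$ has linear coefficient $-\gamma$. Then $\|h\|_\infty\le Cn^2J^{q-2}$, and

$$\min_sH(y^s)=\text{const}-\gamma\,\iota,$$

where $\iota$ is the independence number of the graph.

For any data, a global minimizer $u^*$ satisfies $\frac12\|u^*-z\|^2\le\Psi(u^*-z)$, and hence $\|u^*-z\|\le C\sqrt n$ by (2.3). So $u^*-O$ lies in the region of the expansion. There $H$ has Lipschitz constant $O(n^CJ^{q-2})$. By (5.1) and $2q-4<q-3$,

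$$\min f=\text{const}-\gamma\,\iota+O(n^CJ^{q-3}),$$

where the constant is explicitly computable.

For $J$ a sufficiently large fixed power of $n$, the error is below $\gamma/10$. Both $1/\gamma$ and $\min f\le f(z)$ are polynomially bounded. By the bound on $\|u^*-z\|$, rounding $z$ to $O(\log n)$ bits changes the minimum by less than $\gamma/10$. For large $c_*$, a $(1+n^{-c_*})$-approximation therefore determines $\iota$. □
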